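\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\proj}{\mathrm{proj}}

\begin{document}
\title{State-Dependent Sweeping Processes: Exponential Convergence from a Single Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adly, Cojocaru and Le proved that, for a class of state-dependent sweeping processes, the trajectory converges exponentially to the unique equilibrium and the velocity decays exponentially. We give a simpler proof, which rests on one estimate for the increment $x(t+h)-x(t)$. Letting $h\to0$ gives the decay of the velocity, which forces the trajectory to converge. Letting $h\to\infty$ then gives the rate of convergence. The equilibrium is obtained as the limit, so the proof needs no maximal monotone operators, no fixed point theorem and no change of variables. The perturbation only has to be continuous.
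\end{abstract}

\section{Introduction}
The sweeping process $\dot x(t)\in-\N_{C(t)}(x(t))$ goes back to the work of J.~J.~Moreau \cite{Moreau} in the early 1970s. It models a point of a Hilbert space $H$ that is pushed along by the boundary of a moving convex set. For the basic theory, including sets that depend on the state, see \cite{Kunze}. On the long-time side, it is known that a strongly monotone perturbation makes trajectories approach one another exponentially when the set does not depend on the state (see \cite{Kamenskii} and the references there).

This paper concerns the state-dependent process
\begin{equation}\label{main}
\left\{
\begin{array}{l}
\dot x(t)\in-f(x(t))-\N_{K(x(t))}(x(t))\quad\text{a.e. }t\ge0,\\[1mm]
x(0)=x_0,
\end{array}\right.
\end{equation}
where $K(x)=C+v(x)$ is a translate of a closed convex set $C$. Its equilibria are the solutions of the quasi-variational inequality (QVI)
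\begin{equation}\label{qvi}
0\in f(x^*)+\N_{K(x^*)}(x^*).
\end{equation}
The standard results on \eqref{qvi} ask that $f$ be $\mu$-strongly monotone and $L$-Lipschitz, and that $v$ have Lipschitz constant less than $\mu/L$ \cite{Nesterov,AL}. Adly, Cojocaru and Le \cite{ACL} replaced this by the strong monotonicity of the pair $(f,\Id-v)$. Their main result \cite[Theorem 3]{ACL} says that if, moreover, $v$ is a symmetric linear contraction, then $x(t)\to x^*$ and $\dot x(t)\to0$ exponentially. Later work on monotone pairs, such as \cite{LDT,LMT}, is devoted to algorithms, and we know of no other proof of this theorem in the literature.

The proof in \cite{ACL} has four steps.
\begin{enumerate}
\item[(i)] The change of variables $y=x-v(x)$ produces a strongly monotone map $f\circ(\Id-v)^{-1}$ \cite[Lemma 1]{ACL}.
\item[(ii)] The sum of this map and $\N_C$ is maximal monotone and strongly monotone, hence has a zero, which yields $x^*$ \cite[Lemma 2]{ACL}. This step rests on the sum and surjectivity theorems for maximal monotone operators.
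\item[(iii)] A Lyapunov function of $x(t)-x^*$ gives the convergence of the trajectory.
\item[(iv)] A second Lyapunov function, of $x(t+h)-x(t)$, gives the decay of the velocity.
\end{enumerate}
We show that (i), (ii) and (iii) can be dropped. The estimate in (iv) does not involve $x^*$ and holds for every $h>0$, and the whole theorem follows from it by passing to limits.

The ingredients are not new. The quadratic form that we use and the estimate in (iv) come from \cite{ACL}, where only small $h$ is exploited. Comparing a trajectory with its own time shifts is classical for contraction semigroups \cite[Chapter III]{Brezis}. Finding a zero of a single-valued monotone operator as the limit of a trajectory is also an old idea; see Deimling \cite{Deimling} and Ramm's dynamical systems method \cite{Ramm1,Ramm2}. Our contribution is to apply that idea directly to \eqref{main}, so that one inequality does all the work.

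Section 2 fixes the notation, and Section 3 contains the theorem and its complete proof. The remaining sections are complements, on which the proof does not depend. Section 4 treats the QVI and the algorithm of \cite{ACL} for nonlinear $v$. Section 5 gives two examples, and Section 6 concludes.

\section{Notation and Background}
Throughout, $H\ne\{0\}$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $y\in C$ we put
\[
\N_C(y)=\{\xi\in H:\ \langle\xi,c-y\rangle\le0\ \text{ for all }c\in C\},
\]
and $\N_C(y)=\emptyset$ for $y\notin C$. We write $A:=\Id-v$, so that $\N_{K(x)}(x)=\N_C(Ax)$. Thus $x^*$ solves \eqref{qvi} if and only if
\begin{equation}\label{stat}
Ax^*\in C\quad\text{and}\quad\langle f(x^*),c-Ax^*\rangle\ge0\quad\text{for all }c\in C.
\end{equation}

\begin{definition}
A \emph{trajectory} of \eqref{main} is a locally absolutely continuous map $x:[0,\infty)\to H$ with $x(0)=x_0$ such that, for almost every $t$,
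\begin{equation}\label{evi}
Ax(t)\in C\quad\text{and}\quad\langle\dot x(t)+f(x(t)),c-Ax(t)\rangle\ge0\quad\text{for all }c\in C.
\end{equation}
\end{definition}
Recall that a locally absolutely continuous map into $H$ is differentiable almost everywhere and is the integral of its derivative.

\begin{definition}[\cite{ACL}]
Let $\gamma>0$. The pair $(f,A)$ is \emph{$\gamma$-strongly monotone} if
\[
\langle f(x)-f(z),Ax-Az\rangle\ge\gamma\|x-z\|^2\quad\text{for all }x,z\in H.
\]
\end{definition}

\section{Asymptotic Behavior of the Trajectory and its Velocity}
Our hypotheses are those of \cite[Theorem 3]{ACL}, except that $f$ need not be Lipschitz.

\medskip
\noindent\textbf{Assumption 1}: $v:H\to H$ is linear and symmetric, and $\|v\|\le l<1$.

\smallskip
\noindent\textbf{Assumption 2}: $f:H\to H$ is continuous.

\smallskip
\noindent\textbf{Assumption 3}: $(f,A)$ is a $\gamma$-strongly monotone pair.

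\medskip
\noindent By Assumption 1,
\begin{equation}\label{equiv}
(1-l)\|u\|^2\le\langle u,Au\rangle\le(1+l)\|u\|^2\quad\text{for all }u\in H.
\end{equation}

\begin{theorem}\label{thm}
Under Assumptions 1--3, let $x$ be a trajectory of \eqref{main}, and put $\alpha=\frac{\gamma}{1+l}$ and $\beta=\sqrt{\frac{1+l}{1-l}}$. Then \eqref{qvi} has exactly one solution $x^*$, and
\begin{equation}\label{pos}
\|x(t)-x^*\|\le\beta e^{-\alpha t}\|x_0-x^*\|\quad\text{for all }t\ge0.
\end{equation}
Moreover, whenever $0\le s\le t$ and $x$ is differentiable (from the right suffices) at $s$ and $t$,
\begin{equation}\label{vel}
\|\dot x(t)\|\le\beta e^{-\alpha(t-s)}\|\dot x(s)\|.
\end{equation}
\end{theorem}

\begin{proof}
Fix $h>0$ and let $u(t)=x(t+h)-x(t)$. Add \eqref{evi} at time $t$, with $c=Ax(t+h)$, to \eqref{evi} at time $t+h$, with $c=Ax(t)$. With Assumption 3 and \eqref{equiv}, this gives, for almost every $t$,
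\[
\langle\dot u,Au\rangle\le-\langle f(x(t+h))-f(x(t)),Au\rangle\le-\gamma\|u\|^2\le-\alpha\langle u,Au\rangle.
\]
As $A$ is symmetric, the locally absolutely continuous function $e^{2\alpha t}\langle u,Au\rangle$ has derivative $2e^{2\alpha t}(\langle\dot u,Au\rangle+\alpha\langle u,Au\rangle)\le0$, so it is nonincreasing. By \eqref{equiv},
\begin{equation}\label{key}
\|x(t+h)-x(t)\|\le\beta e^{-\alpha(t-s)}\|x(s+h)-x(s)\|\qquad(0\le s\le t,\ h>0).
\end{equation}

\emph{Divide \eqref{key} by $h$ and let $h\to0$.} This gives \eqref{vel}. Fixing one point $s$ of differentiability, we see that $\dot x$ is integrable on $[s,\infty)$. Hence $x(t)$ has a limit $x^*$ as $t\to\infty$.

\emph{Take $s=0$ in \eqref{key} and let $h\to\infty$.} This gives \eqref{pos}.

\emph{Let $t\to\infty$ in \eqref{evi}}, through times at which it holds. Since $\dot x(t)\to0$, $f$ is continuous and $C$ is closed, we get \eqref{stat}, so $x^*$ solves \eqref{qvi}. If $z$ is any solution, add \eqref{stat} for $x^*$, with $c=Az$, to \eqref{stat} for $z$, with $c=Ax^*$. Then $\gamma\|x^*-z\|^2\le\langle f(x^*)-f(z),Ax^*-Az\rangle\le0$, so $z=x^*$.
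\end{proof}

\begin{remark}
Theorem \ref{thm} contains \cite[Theorem 3]{ACL}. The first assertion there is \eqref{pos}, obtained with $\gamma/2\le\alpha$ in place of $\alpha$ and $\sqrt{2/(1-l)}\ge\beta$ in place of $\beta$. The second is $\|\dot x(t)\|\le Me^{-\alpha t}\|\dot x(t_0)\|$ for almost every $t\ge t_0$, where $t_0$ is the first time of differentiability. This is \eqref{vel} with $s=t_0$ and $M=\beta e^{\alpha t_0}$. The small gain in the constants comes only from keeping the factor $1+l$ in \eqref{equiv}.
\end{remark}

\begin{remark}
As in \cite{ACL}, the theorem describes a given trajectory, and the existence of trajectories is not part of its statement. For Lipschitz $f$, which is the setting of \cite{ACL}, one exists for every $x_0\in K(x_0)$. Indeed, for the equivalent inner product $\langle A\cdot,\cdot\rangle$, the set $\N_C(Ax)$ is the normal cone at $x$ to the fixed set $A^{-1}(C)$, and $f$ is monotone and Lipschitz. So $f+\N_C\circ A$ is maximal monotone for this inner product \cite[Lemma 2.4]{Brezis}. For a maximal monotone $F$, the inclusion $\dot x\in-F(x)$ has a unique Lipschitz solution on $[0,\infty)$ from each point of the domain of $F$ \cite[Theorem 3.1]{Brezis}. None of this enters the proof above.
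\end{remark}

\section{The Algorithm for QVIs}
In \cite{ACL}, the QVI is also solved for nonlinear $v$, with no trajectory given. For completeness we include this part, which does not need maximal monotonicity either. We apply the computation in the proof of \cite[Theorem 5]{ACL} to two arbitrary points, as in the classical existence proof for variational inequalities \cite{LS}. In this section, Assumptions 1 and 2 are replaced by the following one.

\medskip
\noindent\textbf{Assumption 4}: $f$ is $L$-Lipschitz, $v$ is $l$-Lipschitz with $l\ge0$ arbitrary, and $A=\Id-v$ is a bijection of $H$ with $\tilde l$-Lipschitz inverse.

\medskip
\noindent\textbf{Algorithm 1} (\cite{ACL}): Choose $x_0\in H$ and $\tau>0$, and iterate $x_{n+1}=A^{-1}\proj_C(Ax_n-\tau f(x_n))$, where $\proj_C$ is the metric projection onto $C$.

\begin{theorem}\label{alg}
Under Assumptions 3 and 4, \eqref{qvi} has exactly one solution $x^*$. If $0<\tau\le\gamma/L^2$, the iterates of Algorithm 1 satisfy
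\[
\|x_n-x^*\|\le\tilde l(1+l)\,q^n\|x_0-x^*\|,\qquad q:=\sqrt{1-\frac{\tau\gamma}{(1+l)^2}}.
\]
\end{theorem}

\begin{proof}
Define $T:H\to H$ by $T(Ax)=\proj_C(Ax-\tau f(x))$. The projection is nonexpansive, $2\tau\gamma-\tau^2L^2\ge\tau\gamma$, and $A$ is $(1+l)$-Lipschitz. Hence
\[
\|T(Ax)-T(Az)\|^2\le\|Ax-Az\|^2-(2\tau\gamma-\tau^2L^2)\|x-z\|^2\le q^2\|Ax-Az\|^2.
\]
By Banach's theorem, $T$ has a unique fixed point $Ax^*$. By the variational characterization of the projection, $T(Ax^*)=Ax^*$ is equivalent to \eqref{stat}. Since $Ax_{n+1}=T(Ax_n)$, we have $\|Ax_n-Ax^*\|\le q^n\|Ax_0-Ax^*\|$, and the Lipschitz bounds on $A$ and $A^{-1}$ finish the proof.
\end{proof}

\begin{remark}
The first assertion is \cite[Lemma 2]{ACL}. The step $\tau=\gamma/L^2$ gives \cite[Theorem 5]{ACL}. The step $\tau=\gamma/(L\tilde l(1+l))^2$, which is admissible because $\tilde l(1+l)\ge1$, gives \cite[Theorem 4]{ACL}.
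\end{remark}

\section{Examples}
\begin{example}
The exponent in Theorem \ref{thm} is optimal. Take $H=C=\R$, $v(x)=-lx$ and $f(x)=\alpha x$, with $\alpha=\gamma/(1+l)$. Then Assumptions 1--3 hold, $x^*=0$ and $x(t)=e^{-\alpha t}x_0$.
\end{example}

\begin{example}
The symmetry of $v$, used once in the proof, cannot be omitted. Identify $H=C=\R^2$ with $\mathbb{C}$, fix $0<l<1$, and let $v(x)=-ilx$ and $f(x)=(i-l/2)x$. Then $\|v\|=l$ and
\[
\langle f(x),Ax\rangle=\mathrm{Re}\big((i-l/2)(1-il)\big)|x|^2=\tfrac l2|x|^2,
\]
so the pair $(f,A)$ is strongly monotone. Yet $x(t)=e^{(l/2-i)t}x_0$ is unbounded for $x_0\ne0$.
\end{example}

\section{Conclusions}
The two exponential estimates of Adly, Cojocaru and Le are the limits $h\to0$ and $h\to\infty$ of the single inequality \eqref{key}. The equilibrium appears between these two limits and does not have to be constructed beforehand. The resulting proof uses only the definition of the normal cone, elementary calculus and the completeness of $H$.

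\end{document}
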